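\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fS}{\mathfrak S}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\evol}{\overline{\operatorname{vol}}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of optimal change-point detection and localization in arbitrarily sparse network sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
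\maketitle

\begin{abstract}
Consider a sequence of independent inhomogeneous random graphs on $n$ vertices, with edge probabilities at most $d/n$. The main theorem of Bhattacharyya, Chatterjee and Mukherjee (2020) says that a trimmed CUSUM statistic detects and localizes changes of spectral norm of order $\sqrt{d/\Lambda}$ that are at least $\Lambda$ steps apart, however sparse the graphs are, and that this order is optimal. We give a short, self-contained proof. The difficulty is the spectral concentration of a trimmed sparse graph. We replace the discrepancy property and the dyadic case analysis of the Kahn--Szemer\'edi method by one union bound over integer vectors and one integral. The printed theorem needs three corrections, each forced by a counterexample. With these made, our upper bounds have a weaker signal condition and a smaller error probability than the printed ones.
\end{abstract}

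\section{Introduction}

Contact records, communication logs and brain scans often take the form of a time series of graphs on a fixed vertex set. A first question about such data is whether, and when, the mechanism producing the edges has changed. Cumulative sum (CUSUM) statistics have served for questions of this kind since Page \cite{Page}. We treat the offline problem, in which the entire series is at hand.

For graphs with independent edges, Wang, Yu and Rinaldo \cite{WYR} localize changes measured in Frobenius norm. For the spectral norm, Ghoshdastidar et al.\ \cite{GGCL} study the two-sample problem, and Enikeeva and Klopp \cite{EK} analyse a CUSUM test that is optimal up to logarithms. Bhattacharyya, Chatterjee and Mukherjee \cite{BCM} delete vertices of high degree before forming the CUSUM. Their main result, Theorems 3.4 and 3.6 of \cite{BCM}, loses no factor of $\log n$ and assumes no lower bound on the density. For the upper bounds their arXiv text refers to an appendix that it does not include. We therefore compare our proof with the known proofs of the underlying estimate: after trimming, a centered random graph of expected degree $d$ has spectral norm $O(\sqrt d)$.

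There are two standard proofs of that estimate. The closest to ours is due to Feige and Ofek \cite{FO}, who follow Kahn and Szemer\'edi \cite{FKS}; see also \cite{KMO,LR,CRV}. It splits a quadratic form into light and heavy pairs. For the heavy pairs it establishes a discrepancy property for all pairs of vertex sets, cuts the test vectors into dyadic level sets, and sorts the pairs of levels into several cases that are summed separately. The other proof, by Le, Levina and Vershynin \cite{LLV}, uses Grothendieck--Pietsch factorization inside a recursive decomposition of the graph. At confidence $1-n^{-r}$ their theorem has a factor $r^{3/2}$. The change-point theorem needs the factor $r^{1/2}$, simultaneously for all partial sums of a sequence of graphs.

Among recent works, Zhou and Zhu \cite{ZZ} bound the heavy terms jointly and obtain sharp estimates for untrimmed tensors. They reach the rate $\sqrt d$ at all densities with an estimator that uses exponentially many directions and a known bound on the probabilities. Meller \cite{Mel}, extending an argument of Fang, determines the expected norm of a matrix whose independent entries have regularly growing moments.

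\subsection{Problem Description}

Let $n\ge2$, and let $\mathbb S_n$ consist of the symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal. We observe adjacency matrices $A^{(1)},\dots,A^{(T)}$ with means $\bQ=(Q^{(1)},\dots,Q^{(T)})\in\mathbb S_n^T$. The \emph{change points} $\tau_1<\dots<\tau_K$ are the times $t$ with $Q^{(t)}\ne Q^{(t+1)}$. Put $\tau_0=0$, $\tau_{K+1}=T$ and $\Delta_k=Q^{(\tau_k+1)}-Q^{(\tau_k)}$. The cushion, the signal and the sparsity are
\[
\fg=\min_{0\le k\le K}(\tau_{k+1}-\tau_k),\qquad
\fS=\min_{1\le k\le K}\|\Delta_k\|,\qquad
d=n\max_{i,j,t}Q^{(t)}_{ij},
\]
where $\|\cdot\|$ is the spectral norm. \emph{Detection} means testing $K=0$ against a class $\mathbb Y$ of sequences with $K\ge1$. The risk of a test $\Omega$ is
\[
\Pi(\Omega;\mathbb Y)=\sup_{\bQ:\,K=0}\pr_{\bQ}(\Omega=1)+\sup_{\bQ\in\mathbb Y}\pr_{\bQ}(\Omega=0).
\]
\emph{Localization} means finding $K$ and estimating every $\tau_k$.

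\subsection{Our results}

We prove the upper and lower bounds of both parts of the main result of \cite{BCM}. Take windows of length $\Lambda\le\fg$, a confidence parameter $\zeta\ge1$, and $r\asymp\zeta+\log(T/\Lambda)/\log n$.
\begin{itemize}
\item Signals $\fS\gtrsim\sqrt{rd/\Lambda}$ are detected with risk at most $2n^{-\zeta-3}$. Signals that are a small multiple of $\sqrt{d/\fg}$ cannot be detected (Theorem \ref{thm:detect}).
\item Under the same condition $K$ is recovered, and each change point is located to within $O(\sqrt{r\Lambda d}/\fS)$. Below the detection threshold localization fails, whatever the rank of the change (Theorem \ref{thm:local}).
\end{itemize}
Read literally, the statements in \cite{BCM} are false. Remark \ref{rem:repairs} gives the three corrections and the counterexamples, and Remark \ref{rem:strength} checks that nothing else is lost. We do not discuss the separate theorem of \cite{BCM} on wild binary segmentation.

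The simplification lies in the heavy pairs. Given a test vector $x$ with $\|x\|_2^2=n$ and a level $\ell\ge1$, round $|x|/\sqrt\ell$ down to an integer vector $z$. One union bound shows that the number of edges on which $z_iz_j$ is large is at most $30r(\|z\|_1+\|z\|_2^3/\sqrt n)$. Each of the two terms in the parentheses has integral at most $2n$ over $\ell$, and this finishes the estimate.

This step appears to be new. The light--heavy split, the use of degrees for very unbalanced pairs, and the union bound over the retained vertex set come from \cite{FKS,FO,KMO}. The lower bounds use random signs and a second moment, as in \cite{GGCL,BCM}. Apart from standard scalar inequalities and the usual net on the sphere, everything is proved below.

\subsection{Outline of the paper}

Section \ref{sec:methods} describes the model and the algorithm. Section \ref{sec:theory} proves the lower bounds and states the theorems. The Appendix proves the upper bounds; the new argument is in \S\ref{app:conc}, which can be read on its own.

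\section{Change Point Detection Methods}\label{sec:methods}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$, and $\|\cdot\|_F$ for the Frobenius norm. $J_n$ is the all-ones matrix and $I_n$ the identity. For $S\subset[n]$, the matrix $X_S$ is $X$ with the rows and columns outside $S$ set to zero.

\subsection{Network Data and Model}

The entries $A^{(t)}_{ij}$, for $i<j$ and $t\in[T]$, are independent Bernoulli variables with means $Q^{(t)}_{ij}$. Each $A^{(t)}$ is symmetric with zero diagonal. No structure is imposed on the means. We assume $d>0$, since otherwise all graphs are empty and the algorithm reports nothing.

\subsection{Multiple change-point detection and localization}

Fix an integer $\Lambda\in[3,T]$ and a number $\zeta\ge1$. Put $h=\lfloor\Lambda/3\rfloor$, so that $h\ge\Lambda/5$. Let $\cL$ be the set of windows $(b,b+\Lambda]\subset(0,T]$ with $b$ a multiple of $h$, and let
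\[
r=\zeta+6+\frac{\log|\cL|}{\log n},\qquad
\sigma=\sqrt{\frac{rd}{\Lambda}},\qquad \eta=C_0\sigma,\qquad C_0=2600 .
\]
We make no attempt to optimize constants.

Inside a window we number the times $1,\dots,\Lambda$. For $t$ in the \emph{search range} $h<t\le\Lambda-h$, the CUSUM of a matrix sequence $X$ is
\begin{equation}\label{eq:cusum}
\begin{split}
G_t(X)&=\sqrt{\frac t\Lambda\Bigl(1-\frac t\Lambda\Bigr)}
\Bigl(\frac1t\sum_{s\le t}X^{(s)}-\frac1{\Lambda-t}\sum_{s>t}X^{(s)}\Bigr)\\
&=\frac1{\sqrt{t(\Lambda-t)}}\Bigl(\sum_{s\le t}X^{(s)}-\frac t\Lambda\sum_{s\le\Lambda}X^{(s)}\Bigr).
\end{split}
\end{equation}
In this range $\sqrt{t(\Lambda-t)}\ge2\Lambda/5$. The aggregated graph of the window, its degrees and its volumes are
\[
B=\sum_{s\le\Lambda}A^{(s)},\qquad D_i=\sum_jB_{ij},\qquad \vol(U)=\sum_{i\in U}D_i .
\]

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1:} Window-based detection and localization\\
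\textbf{Input:} $A^{(1)},\dots,A^{(T)}$, $\Lambda$, $\zeta$.\qquad
\textbf{Output:} $\hat\tau_1<\dots<\hat\tau_{\hat K}$.

\smallskip
Carry out steps 1--3 in each window $(b,b+\Lambda]\in\cL$, and then step 4.
\begin{enumerate}
\item List the vertices by decreasing $D_i$. Remove the longest initial segment $R$ with $\vol(R)\le20rn$, and put $S=[n]\setminus R$.
\item Compute the score $Z=\max_t\|G_t(A)_S\|$ and a maximizer $\hat t$ in the search range.
\item If $Z$ exceeds the threshold $\theta$, record $b+\hat t$ as a candidate.
\item Go through the candidates by decreasing score. Accept each one unless it is at distance less than $0.9\Lambda$ from one already accepted.
\end{enumerate}
Ties are broken in a fixed order.}}
\end{center}

The statistic and the search range are those of \cite{BCM}. Step 1 corrects the number of vertices removed. We also let the windows run to the end of the sequence, and add step 4 because \cite{BCM} gives no rule for merging repeated detections of one change. Either of two thresholds may be used.
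\begin{enumerate}
\item[(a)] \emph{The threshold of \cite{BCM}.} Let $\bar D=(nT)^{-1}\sum_{i,j}\sum_{t\le T}A^{(t)}_{ij}$ and $\theta=\Theta\sqrt{r\bar D/\Lambda}$. The multiplier $\Theta$ is left unspecified there. We take $\Theta=2C_0\sqrt{d/\E\bar D}$, which depends on the model.
\item[(b)] \emph{A permutation threshold.} Independently for each pair $i<j$, put its $\Lambda$ observations in the window in uniformly random order. Let $Z^*$ be the score of the shuffled window, and let $\theta$ be the least number with $\pr(Z^*>\theta\mid A)\le n^{-r}$.
\end{enumerate}
With (b) the algorithm uses no parameter of the model.

\section{Theory}\label{sec:theory}

\subsection{Lower Bound}

Fix integers $2\le q\le n$ and $1\le\kappa\le T/2$. Choose $0<\rho\le1/2$ and $0<\alpha\le1$ with
\[
\delta:=2\alpha^2\kappa n\rho\le1/2 .
\]
Let $M$ be the adjacency matrix of a complete $q$-partite graph on $[n]$ with parts as equal as possible. For $\xi\in\{\pm1\}^n$ put
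\[
P_0=\rho(J_n-I_n),\qquad P_\xi=P_0+\alpha\rho\,\diag(\xi)M\diag(\xi).
\]
Let $\bQ_\xi$ consist of $\kappa$ copies of $P_\xi$ followed by $T-\kappa$ copies of $P_0$. It has $\fg=\kappa$ and $n\rho\le d\le2n\rho$. Write $\pr_0$ for the law of the data when all means equal $P_0$, and $\pr_1$ for the average of $\pr_{\bQ_\xi}$ over $\xi$.

\begin{lem}\label{lem:lower}
The change $\Delta=P_0-P_\xi$ has rank $q$, and
\[
\alpha\rho n/3\le\|\Delta\|\le\|\Delta\|_F\le\alpha\rho n\le\sqrt{\delta d/\kappa}.
\]
Moreover $d_{TV}(\pr_0,\pr_1)\le\sqrt\delta/2$.
\end{lem}

\begin{proof}
$M$ is obtained from the invertible matrix $J_q-I_q$ by repeating rows and columns, so it has rank $q$. Its norm is at least its minimum degree $n-\lceil n/q\rceil\ge n/3$, and $\|M\|_F\le n$. Conjugation by $\diag(\xi)$ preserves the rank and both norms.

Put $\beta=\alpha^2\rho/(1-\rho)$, so that $\beta\le1$ and $n\kappa\beta\le\delta$. Write the squared likelihood ratio as an average over two independent sign vectors $\xi,\xi'$, and set $v_i=\xi_i\xi_i'$. Independence of the edges gives
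\[
\E_0\Bigl(\frac{d\pr_1}{d\pr_0}\Bigr)^2=\E\prod_{i<j}(1+\beta M_{ij}v_iv_j)^\kappa .
\]
Every monomial in $v$ has nonnegative mean, so replacing each $M_{ij}$ by $1$ cannot decrease the right side. With $g$ a standard Gaussian, it is therefore at most
\[
\E\exp\Bigl(\frac{\kappa\beta}2\Bigl(\sum_iv_i\Bigr)^2\Bigr)
=\E\cosh^n\bigl(g\sqrt{\kappa\beta}\bigr)
\le\E e^{\delta g^2/2}=(1-\delta)^{-1/2}\le1+\delta .
\]
By Cauchy--Schwarz, $2d_{TV}(\pr_0,\pr_1)=\E_0|d\pr_1/d\pr_0-1|\le\sqrt\delta$.
\end{proof}

\subsection{Multiple Change Points}

Both upper bounds concern the class
\[
\mathbb W=\Bigl\{\bQ\in\mathbb S_n^T:\ K\ge1,\quad \fg\ge\Lambda,\quad \fS\ge100\,C_0\sqrt{rd/\Lambda}\Bigr\},
\]
and hold for Algorithm 1 with either threshold.

\begin{thm}[Detectability]\label{thm:detect}
\leavevmode
\begin{enumerate}
\item \emph{(Lower bound)} Let $T\ge2$, $\eps>0$ and $\mathbb Y=\{\bQ:K\ge1,\ \fS\le\sqrt{\eps d/\fg}\}$. Every test satisfies $\Pi(\Omega;\mathbb Y)\ge1-\sqrt\eps/2$. This remains true if $\mathbb Y$ is reduced to any one family $\{\bQ_\xi\}$ with $\delta\le\eps$.
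\item \emph{(Upper bound)} The test $\Omega=\one\{\hat K\ge1\}$ satisfies $\Pi(\Omega;\mathbb W)\le2n^{-\zeta-3}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:lower}, a family with $\delta\le\eps$ lies in $\mathbb Y$, and the risk against it is at least $\pr_0(\Omega=1)+\pr_1(\Omega=0)\ge1-\sqrt\eps/2$. The upper bound is proved in the Appendix.
\end{proof}

\begin{thm}[Localizability]\label{thm:local}
\leavevmode
\begin{enumerate}
\item \emph{(Lower bound)} Let $\eps>0$, $2\le q\le n$ and $1\le\kappa<T/2$. Let $\mathcal H$ consist of the sequences with a single change point $\tau_1\in[\kappa,T-\kappa]$, with $\operatorname{rank}\Delta_1=q$ and $\|\Delta_1\|_F^2\le\eps^2d/\kappa$. Then
\[
\inf_{\hat\tau}\sup_{\bQ\in\mathcal H}\E_{\bQ}|\hat\tau-\tau_1|\ge\tfrac12(T-2\kappa)(1-\eps).
\]
\item \emph{(Upper bound)} For every $\bQ\in\mathbb W$, with probability at least $1-n^{-\zeta-3}$,
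\[
\hat K=K\qquad\text{and}\qquad
|\hat\tau_k-\tau_k|\le\Lambda\,\frac{5C_0}{\|\Delta_k\|}\sqrt{\frac{rd}\Lambda}\quad\text{for all }k\in[K].
\]
\end{enumerate}
\end{thm}

\begin{proof}
We use Le Cam's two-point argument. Take $\delta\le\eps^2$. The sequences $\bQ_\xi$ and their time reversals lie in $\mathcal H$, with change points $\kappa$ and $T-\kappa$. Let $\pr_1'$ be the time reversal of $\pr_1$. Both laws are within $\eps/2$ of $\pr_0$ in total variation, so the measure $\min(\pr_1,\pr_1')$ has mass at least $1-\eps$. Integrate $|\hat\tau-\kappa|+|\hat\tau-(T-\kappa)|\ge T-2\kappa$ against this measure. One of the two terms contributes at least half, which proves the lower bound. The upper bound is proved in the Appendix.
\end{proof}

With the largest permitted $\alpha$, the changes in the lower bounds have size of order $\min(d,\sqrt{d/\fg})$ for fixed $\eps$. Since $\fS\le d$ always, the bounds match up to constants when $\Lambda\asymp\fg$ and $r$ is bounded.

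\begin{rem}[Comparison with the printed bounds]\label{rem:strength}
Put $L_0=\lceil3T/\Lambda\rceil-2$ and $r_0=\zeta+\log L_0/\log n$. The upper bounds of \cite{BCM} are also stated for one window length. They assume
\[
\fS\ge\fS_0:=(C_1+c_1\Psi_\mu)\sqrt{r_0d/\Lambda},
\]
where $\Psi_\mu\ge1$ may grow with $n$ and $T$. They assert a localization error of $\Lambda\fS_0/\fS$, and their bound on the error probability exceeds $2n^{-\zeta}/\log n$.

Here $|\cL|\le5T/\Lambda-4\le2L_0$, so $r\le8r_0$. Our theorems thus give those bounds for every $\zeta\ge1$, with $C_1=300C_0$ and any $c_1\ge0$. In particular $\Psi_\mu$ is not needed. The detection lower bound is printed with $d/n$ in place of $d$; that version follows by taking $\delta\le\eps/n$.
\end{rem}

\begin{rem}[The three corrections]\label{rem:repairs}
\leavevmode
\begin{enumerate}
\item \emph{Spacing.} The printed hypotheses are $\Lambda\le\kappa$ and $\kappa>\fg$, for a tuning parameter $\kappa$. We assume $\Lambda\le\fg$, in line with the introduction of \cite{BCM}. Otherwise one could fix an undetectable family from Lemma \ref{lem:lower} with $\fg=1$ and let $\Lambda=T\to\infty$. The printed signal condition would eventually hold, contradicting the lower bound.
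\item \emph{Trimming.} The printed algorithm always removes at least one vertex, and this can erase the signal. Let $n\ge3$ and $T=2\Lambda$. Let the first $\Lambda$ graphs be empty and the others equal a fixed spanning star. Then $d=n$, $\fS=\sqrt{n-1}$, and $\Psi_\mu$ stays bounded as $\Lambda\to\infty$, so the signal condition holds for large $\Lambda$. But the center is removed, and every trimmed CUSUM is zero. Step 1 prevents this by limiting the volume removed. Other rules are covered by Remark \ref{rem:other}.
\item \emph{The localization lower bound.} It is printed as $(T-2\kappa)(1-2\eps)$. The factor $\frac12$ is necessary, because the constant estimator $T/2$ never errs by more than $\frac12(T-2\kappa)$. Also, no symmetric matrix with zero diagonal has rank one. If rank is counted before the diagonal is erased, as in the proof in \cite{BCM}, then rank one is our case $q=n$.
\end{enumerate}
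\end{rem}

\appendix
\section{Proof of the upper bounds}

In \S\ref{app:conc} and \S\ref{app:trim} we work in one window. We use only that $r\ge1$ and that all edge probabilities are at most $d/n$; the means may vary arbitrarily in time.

\subsection{Concentration on vertices of bounded degree}\label{app:conc}

Recall that $B=\sum_{s\le\Lambda}A^{(s)}$ has degrees $D_i$. Put
\[
W_t=\sum_{s\le t}\bigl(A^{(s)}-Q^{(s)}\bigr),\qquad a=\sqrt{\Lambda d/r},\qquad\text{so that}\quad \E B_{ij}\le ra^2/n .
\]
We use two forms of Chernoff's bound. A sum $N$ of independent Bernoulli variables satisfies $\pr(N\ge y)\le(e\,\E N/y)^y$ for $y>0$. For fixed weights $c_{ij}\in[-1,1]$,
\begin{equation}\label{eq:chernoff}
\pr\Bigl(\max_{t\le\Lambda}\Bigl|\sum_{i<j}c_{ij}W_{t,ij}\Bigr|>\sum_{i<j}c_{ij}^2\,\E B_{ij}+y\Bigr)\le2e^{-y}.
\end{equation}
Indeed, a Bernoulli variable $X$ of mean $p$ has $\E e^{c(X-p)}\le e^{p(e^c-1-c)}\le e^{pc^2}$ for $|c|\le1$. Now apply Doob's inequality to the submartingales $\exp(\pm\sum_{i<j} c_{ij}W_{t,ij})$.

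We also use the usual $\frac14$-net, rescaled \cite[Lemmas 5.2 and 5.4]{Ver}. For each nonempty $S\subset[n]$ there is a set $\mathcal N_S$ of at most $9^{|S|}$ vectors $x$, supported in $S$ and with $\|x\|_2^2=n$, such that
\begin{equation}\label{eq:net}
\|X_S\|\le\frac2n\max_{x\in\mathcal N_S}|x^\top Xx|\qquad\text{for every symmetric }X.
\end{equation}
Together these nets have at most $10^n$ points. For union bounds over them, note that
\begin{equation}\label{eq:union}
2\cdot10^ne^{-4rn}\le e^{-rn}\le n^{-2r}.
\end{equation}

\begin{lem}[Counting]\label{lem:count}
With probability at least $1-n^{-2r}$, every vector $z$ of nonnegative integers with $\|z\|_2^2\le n$ satisfies
\[
N(z):=\sum_{i<j}B_{ij}\one\{4z_iz_j\ge a\}\le30r\Bigl(\|z\|_1+\frac{\|z\|_2^3}{\sqrt n}\Bigr).
\]
\end{lem}

\begin{proof}
The case $z=0$ is trivial. Otherwise $1\le\|z\|_1\le\|z\|_2^2\le n$, so the integer
\[
m=\max\bigl(\|z\|_1,\lceil\|z\|_2^3/\sqrt n\,\rceil\bigr)
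\]
lies in $[n]$ and is at most $\|z\|_1+\|z\|_2^3/\sqrt n$. Bounding the indicator by $(4z_iz_j/a)^2$ gives
\[
\E N(z)\le8r\|z\|_2^4/n\le8rm(m/n)^{1/3}.
\]
Since $(8e/30)^{30}\le e^{-9}$, Chernoff's bound yields $\pr(N(z)\ge30rm)\le(m/(en))^{9rm}$.

As $\|z\|_1\le m$, at most $\binom{n+m}m\le(en/m)^{2m}$ vectors share a given value of $m$. The function $(m/(en))^m$ decreases on $[1,n]$. The total failure probability is therefore at most
\[
\sum_{m=1}^n\Bigl(\frac m{en}\Bigr)^{7rm}\le n(en)^{-7r}\le n^{-2r}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:conc}
With probability at least $1-2n^{-2r}$, the following holds for all $\psi\ge0$ and all $S\subset[n]$. If $D_i\le\psi\Lambda d$ for every $i\in S$, then
\[
\max_{t\le\Lambda}\|(W_t)_S\|\le(500+\psi)\sqrt{r\Lambda d}.
\]
\end{prop}

\begin{proof}
For a net point $x$ put $u_{ij}=x_ix_j/a$. Let $c_{ij}$ be $u_{ij}$ clipped to $[-1,1]$, and let $w_{ij}=(|u_{ij}|-1)_+$ be the excess. Then
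\[
c_{ij}^2+w_{ij}\le u_{ij}^2,\qquad \sum_{i<j}u_{ij}^2\,\E B_{ij}\le rn/2,\qquad |W_{t,ij}|\le B_{ij}+\E B_{ij}.
\]
Apply \eqref{eq:chernoff} with $y=4rn$. By \eqref{eq:union}, with probability at least $1-n^{-2r}$, all net points and all $t$ satisfy
\begin{equation}\label{eq:light}
\frac{|x^\top W_tx|}{2a}\le\Bigl|\sum_{i<j}c_{ij}W_{t,ij}\Bigr|+\sum_{i<j}w_{ij}(B_{ij}+\E B_{ij})
\le5rn+\sum_{i<j}w_{ij}B_{ij}.
\end{equation}
Assume this and the conclusion of Lemma \ref{lem:count}. Let $S$ be as in the statement, and let $x\in\mathcal N_S$.

For $\ell\ge1$ define $z(\ell)$ by $z_i(\ell)=\lfloor|x_i|/\sqrt\ell\rfloor$. We claim that
\begin{equation}\label{eq:layer}
w_{ij}\le\int_1^\infty\one\{4z_i(\ell)z_j(\ell)\ge a\}\,d\ell+\frac{x_i^2+x_j^2}{4a^2}.
\end{equation}
Say $|x_j|\le|x_i|$, and put $v=\min(|u_{ij}|,x_j^2)$. For $1\le\ell\le v$, both numbers being rounded are at least $1$, so each loses at most a factor $2$. Hence $4z_i(\ell)z_j(\ell)\ge|x_ix_j|/\ell\ge a$, and the integral is at least $(v-1)_+$. The remainder $|u_{ij}|-v$ is at most $x_i^2/(4a^2)$, because $|u_{ij}|\le x_j^2+x_i^2/(4a^2)$. This proves \eqref{eq:layer}.

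Now $z_i(\ell)=0$ for $\ell>x_i^2$, and $\|z(\ell)\|_2^2\le n/\ell$. So Lemma \ref{lem:count} gives
\[
\int_1^\infty N(z(\ell))\,d\ell
\le30r\Bigl(\sum_i\int_0^{x_i^2}\frac{|x_i|}{\sqrt\ell}\,d\ell+\int_1^\infty\frac n{\ell^{3/2}}\,d\ell\Bigr)=120rn .
\]
Multiplying \eqref{eq:layer} by $B_{ij}$ and summing, we obtain
\[
\sum_{i<j}w_{ij}B_{ij}\le120rn+\frac1{4a^2}\sum_{i\in S}D_ix_i^2\le\Bigl(120+\frac\psi4\Bigr)rn .
\]
With \eqref{eq:light} and \eqref{eq:net} this gives $\|(W_t)_S\|\le(500+\psi)ar$, and $ar=\sqrt{r\Lambda d}$.
\end{proof}

For a single graph, $\Lambda=1$, this is the estimate of Feige and Ofek.

\subsection{The trimmed CUSUM}\label{app:trim}

\begin{lem}\label{lem:trim}
Let $S$ be the set chosen in step 1. With probability at least $1-3n^{-2r}$, every $t$ in the search range satisfies $\|G_t(A)_S-G_t(Q)\|\le\eta$.
\end{lem}

\begin{proof}
Write $\evol(U)=\sum_{i\in U}\E D_i$. Apply \eqref{eq:chernoff} with $y=5rn/2$ and $c_{ij}=(\one_U(i)+\one_U(j))/4$, for which $c_{ij}^2\le c_{ij}/2$. Outside an event of probability $2^{n+1}e^{-5rn/2}\le n^{-2r}$, every $U\subset[n]$ satisfies $|\vol(U)-\evol(U)|\le\frac12\evol(U)+10rn$. Consequently
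\begin{align}
\vol(U)>20rn&\ \Longrightarrow\ \tfrac13\evol(U)\le\vol(U)\le3\evol(U),\label{eq:large}\\
\vol(U)\le20rn&\ \Longrightarrow\ \evol(U)\le60rn.\label{eq:small}
\end{align}

\emph{The noise that remains.} If $S$ is nonempty, let $i$ be its first vertex in the list and put $U=R\cup\{i\}$. By \eqref{eq:large}, $|U|D_i\le\vol(U)\le3|U|\Lambda d$. So Proposition \ref{prop:conc} applies with $\psi=3$, and \eqref{eq:cusum} gives
\[
\|G_t(A-Q)_S\|\le\frac5{2\Lambda}\cdot2\cdot503\sqrt{r\Lambda d}=2515\,\sigma .
\]

\emph{The signal that is removed.} The squares of the coefficients of $X^{(1)},\dots,X^{(\Lambda)}$ in \eqref{eq:cusum} sum to $1/\Lambda$. By Cauchy--Schwarz, $G_t(Q)_{ij}^2\le\frac1\Lambda\sum_s(Q^{(s)}_{ij})^2\le\frac d{n\Lambda}\E B_{ij}$. Hence, by \eqref{eq:small},
\[
\|G_t(Q)-G_t(Q)_S\|_F^2\le\frac{2d}{n\Lambda}\evol(R)\le120\,\sigma^2 .
\]
The two errors add up to less than $C_0\sigma=\eta$.
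\end{proof}

\subsection{The thresholds}

\begin{lem}\label{lem:thr}
For either threshold, with probability at least $1-n^{-\zeta-3}$, every window has the following properties.
\begin{enumerate}
\item[(i)] The conclusion of Lemma \ref{lem:trim} holds.
\item[(ii)] If the mean is constant in the window, the window yields no candidate.
\item[(iii)] If $Z>4\eta$, the window yields a candidate.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to bound the failure probability in one window by $6n^{-r}$, since $6|\cL|n^{-r}=6n^{-\zeta-6}\le n^{-\zeta-3}$. Property (i) fails with probability at most $3n^{-2r}\le n^{-r}$.

\emph{Threshold (a).} Apply \eqref{eq:large} to all $T$ graphs with $U=[n]$, at a cost of $n^{-2r}$. If $Z=0$, then (ii) and (iii) are trivial. If $Z>0$, some vertex was retained, so $nT\bar D>20rn$. Then $\theta=2\eta\sqrt{\bar D/\E\bar D}$ lies in $[\eta,4\eta]$. This gives (iii). It also gives (ii), because a constant mean has $G_t(Q)=0$, and then $Z\le\eta$ by (i).

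\emph{Threshold (b).} Shuffling does not change $\theta$. If the mean is constant, it does not change the law of the window either. In that case $\pr(Z>\theta)=\pr(Z^*>\theta)\le n^{-r}$, as for any permutation test. This gives (ii).

For (iii), shuffle the means along with the data, and call them $Q^*$. Lemma \ref{lem:trim} applies conditionally on the permutations. So $Z^*\le\eta+\max_t\|G_t(Q^*)\|$, except with probability $3n^{-2r}$. By \eqref{eq:cusum}, $\|G_t(Q^*)\|=\sqrt{t/(\Lambda-t)}\,\|Y_t\|\le2\|Y_t\|$, where
\[
Y_t=\frac1t\sum_{s\le t}Q^{*(s)}-\frac1\Lambda\sum_{s\le\Lambda}Q^{(s)}.
\]
The entries $Y_{t,ij}$, $i<j$, are independent centered means of samples drawn without replacement from numbers in $[0,d/n]$. Hence $Y_\Lambda,Y_{\Lambda-1},\dots,Y_h$ is a martingale, as in \cite{Ser}, and Hoeffding's bound \cite[Theorems 2 and 4]{Hoe} gives $\E e^{\lambda Y_{h,ij}}\le e^{\lambda^2(d/n)^2/(8h)}$ for real $\lambda$. For $\|x\|_2^2=n$ it follows that $\E e^{\lambda x^\top Y_hx}\le e^{\lambda^2d^2/(4h)}$. By Doob's inequality,
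\[
\pr\Bigl(\max_{h\le t\le\Lambda}|x^\top Y_tx|>2d\sqrt{rn/h}\Bigr)\le2e^{-4rn}.
\]
By \eqref{eq:net}, \eqref{eq:union} and $d\le n$, we get $\max_t\|G_t(Q^*)\|\le8\sqrt{rd/h}\le\eta$, except with probability $n^{-2r}$. Thus $\pr(Z^*>2\eta)\le4n^{-2r}$. Markov's inequality, applied to $\pr(Z^*>2\eta\mid A)$, now gives $\pr(\theta>2\eta)\le4n^{-r}$. This proves (iii).
\end{proof}

In (b) one may instead take for $\theta$ the largest of $\lfloor n^r\rfloor$ independently shuffled scores. Exchangeability and a union bound give the same two probabilities $n^{-r}$ and $4n^{-r}$. For fixed $\zeta$ this randomized version runs in polynomial time.

\subsection{Proof of Theorems \ref{thm:detect}(2) and \ref{thm:local}(2)}

We work on the event of Lemma \ref{lem:thr}; the rest is deterministic. Say that the window $(b,b+\Lambda]$ \emph{straddles} $\tau_k$ if $b<\tau_k<b+\Lambda$. By (ii), only straddling windows yield candidates. In particular, $K=0$ implies $\hat K=0$.

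Now let $\bQ\in\mathbb W$, so that $\|\Delta_k\|\ge100\eta$ for all $k$. Since $\Lambda\le\fg$, a window straddles at most one change point. If it straddles $\tau_k$ at position $\tau=\tau_k-b$, then \eqref{eq:cusum} gives the familiar CUSUM profile (compare \cite{EK})
\[
\|G_t(Q)\|=f(t)\|\Delta_k\|,\qquad
f(t)=\frac{\min(t,\tau)\,(\Lambda-\max(t,\tau))}{\Lambda\sqrt{t(\Lambda-t)}} .
\]
For $t\le\tau$ we have $f(t)^2/f(\tau)^2=\frac t\tau\cdot\frac{\Lambda-\tau}{\Lambda-t}$, and each factor is at most $1-(\tau-t)/\Lambda$. The case $t\ge\tau$ is symmetric. Thus
\begin{equation}\label{eq:tent}
f(t)\le f(\tau)\Bigl(1-\frac{|t-\tau|}\Lambda\Bigr),\qquad f(\tau)=\frac{\sqrt{\tau(\Lambda-\tau)}}\Lambda .
\end{equation}

Let $F_k$ be the largest value of $f(\tau)\|\Delta_k\|$ over the windows straddling $\tau_k$. Since $\Lambda\le\tau_k\le T-\Lambda$, one of these windows has $h<\tau\le2h$, which is in the search range. The product $\tau(\Lambda-\tau)$ is at least $h(\Lambda-h)$ in that range and at most $h(\Lambda-h)$ outside it. So $F_k$ is attained by a window whose search range contains $\tau$, and $F_k\ge\frac25\|\Delta_k\|\ge40\eta$. By (i) this window has score at least $F_k-\eta$, and by (iii) it yields a candidate.

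Among the candidates from windows straddling $\tau_k$, let $\tilde\tau_k$ be the first one examined in step 4. By (i) and \eqref{eq:tent}, its score $Z$ satisfies
\[
F_k-\eta\le Z\le F_k\Bigl(1-\frac{|\tilde\tau_k-\tau_k|}\Lambda\Bigr)+\eta .
\]
Therefore
\[
|\tilde\tau_k-\tau_k|\le\frac{2\eta\Lambda}{F_k}\le\frac{5\eta\Lambda}{\|\Delta_k\|}\le\frac\Lambda{20}.
\]
The points $\tilde\tau_1,\dots,\tilde\tau_K$ are thus at least $0.9\Lambda$ apart. Any other candidate from a window straddling $\tau_k$ is within $\Lambda-h\le0.8\Lambda$ of $\tau_k$, hence within $0.85\Lambda$ of $\tilde\tau_k$. By induction along the list, step 4 accepts exactly $\tilde\tau_1,\dots,\tilde\tau_K$. This proves Theorem \ref{thm:local}(2). Each of the two errors of the test has probability at most $n^{-\zeta-3}$, which proves Theorem \ref{thm:detect}(2). \qed

\begin{rem}[Other trimming rules]\label{rem:other}
Proposition \ref{prop:conc} holds for all sets $S$ at once, so it applies to any trimming rule, including that of \cite{BCM}. Suppose that in each window the rule leaves degrees at most $\psi\Lambda d$ and removes at most $60rn/(\Lambda d)$ vertices. On the event of the proposition, the two estimates in Lemma \ref{lem:trim} then give its conclusion with $\eta=(C_0+5\psi)\sigma$. With $\theta=\eta$ and $\fS\ge100\eta$, the argument above applies unchanged. This gives a constant of the form $C_1+c_1\psi$, as in \cite{BCM}.
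\end{rem}

\begin{thebibliography}{99}

\bibitem{BCM} S.~Bhattacharyya, S.~Chatterjee and S.~S.~Mukherjee (2020). Consistent detection and optimal localization of all detectable change points in piecewise stationary arbitrarily sparse network-sequences. arXiv:2009.02112.

\bibitem{CRV} P.~Chin, A.~Rao and V.~Vu (2015). Stochastic block model and community detection in sparse graphs: a spectral algorithm with optimal rate of recovery. \emph{Proc.\ 28th Conference on Learning Theory}, 391--423.

\bibitem{EK} F.~Enikeeva and O.~Klopp (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

\bibitem{FO} U.~Feige and E.~Ofek (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 251--275.

\bibitem{FKS} J.~Friedman, J.~Kahn and E.~Szemer\'edi (1989). On the second eigenvalue in random regular graphs. \emph{Proc.\ 21st ACM Symposium on Theory of Computing}, 587--598.

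\bibitem{GGCL} D.~Ghoshdastidar, M.~Gutzeit, A.~Carpentier and U.~von Luxburg (2020). Two-sample hypothesis testing for inhomogeneous random graphs. \emph{Ann.\ Statist.} 48, 2208--2229.

\bibitem{Hoe} W.~Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58, 13--30.

\bibitem{KMO} R.~H.~Keshavan, A.~Montanari and S.~Oh (2010). Matrix completion from a few entries. \emph{IEEE Trans.\ Inform.\ Theory} 56, 2980--2998.

\bibitem{LLV} C.~M.~Le, E.~Levina and R.~Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 538--561.

\bibitem{LR} J.~Lei and A.~Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann.\ Statist.} 43, 215--237.

\bibitem{Mel} R.~Meller (2026). Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

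\bibitem{Page} E.~S.~Page (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.

\bibitem{Ser} R.~J.~Serfling (1974). Probability inequalities for the sum in sampling without replacement. \emph{Ann.\ Statist.} 2, 39--48.

\bibitem{Ver} R.~Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

\bibitem{WYR} D.~Wang, Y.~Yu and A.~Rinaldo (2021). Optimal change point detection and localization in sparse dynamic networks. \emph{Ann.\ Statist.} 49, 203--232.

\bibitem{ZZ} Z.~Zhou and Y.~Zhu (2026). Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.

\end{thebibliography}
\end{document}
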